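# Maximum Likelihood Is Uniformly Best or Uniformly Beaten at Its Own Bias in Sparse Gaussian Covariance Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum likelihood (ML) estimator of a nonnegative, possibly sparse vector that expands a Gaussian covariance matrix in known basis matrices. We ask whether its variance can be lowered without changing its bias function. For known noise variance, we give the complete answer when the basis matrices commute or there are at least as many observations as dimensions. If there is no sparsity constraint and the basis matrices span a Jordan algebra, the ML estimator has uniformly minimum variance. In every other case, an estimator with the same bias has strictly smaller variance at every parameter. We also prove such domination for generic low-rank and full-rank bases from one observation, and for unknown noise variance in sparse and two-component models. For orthogonal bases we find the optimal high-dimensional gain: with one active coefficient, half of the low-SNR variance can be removed.

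**Index Terms:** Sparse covariance estimation, variance components, maximum likelihood, admissibility, completeness.

## 1. Introduction

Let $y_1,\dots,y_n\in\mathbb R^M$ be independent zero-mean Gaussian observations of a signal in white noise, with covariance
$$\Sigma(x)=\sigma^2I+C(x),\qquad C(x)=\sum_{k=1}^N x_kC_k. \tag{1}$$
The basis matrices $C_k$ are known, nonzero and positive semidefinite. For a given $1\le S\le N$, the coefficients satisfy
$$x\in\mathcal X_{S,+}=\{x\in\mathbb R_+^N:\|x\|_0\le S\}. \tag{2}$$
For $n=1$ and known $\sigma^2$, this is the sparse covariance model of Jung, Schmutzhard, Hlawatsch and Hero [1]. For $S=N$, it is a variance components model.

In [1], lower bounds on the variance of estimators with a prescribed mean were compared with the variance of the ML estimator. A gap remained at low SNR, and it was left open whether an estimator with the same mean and a smaller variance exists. We ask for more: a single estimator that has the same mean and a smaller variance *at every parameter*.

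Our main result, Theorem 3.5, is a converse of the Lehmann–Scheffé theorem for the ML estimator. It holds for known $\sigma^2$ when the $C_k$ commute or $n\ge M$. The ML estimator is uniformly best for its own mean if the minimal sufficient statistic is complete, and it is uniformly beaten otherwise. In particular, it is beaten under every sparsity constraint. Since it is already a function of the minimal sufficient statistic, Rao–Blackwellization cannot produce this improvement.

Variance bounds at a fixed parameter under sparsity are developed in [1–3]. Seely [4] connected completeness in linear covariance models with Jordan algebras; see also [5]. Kagan and Palamodov [6] and Kagan and Malinovsky [7] studied the existence of uniformly best estimators in incomplete exponential families. Failing to be uniformly best is, however, much weaker than being uniformly beaten. The closest domination results known to us concern unbiased quadratic estimators of two variance components [8] and a non-regular uniform family [9]. The improvements of ML in [10] change the bias. We borrow from Wijsman [11] the construction of zero-mean statistics by differential operators. The new step is to show that the singularities of the ML estimator correlate with one such statistic, with the same sign at all parameters.

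Section 2 sets up the comparison of estimators. Section 3 proves the classification and treats unknown noise variance. Section 4 covers noncommuting bases with few observations. Section 5 determines the size of the gain for orthogonal bases.

## 2. Variance Reduction at a Prescribed Mean

### 2.1. Minimum-Variance Estimation

Write $v(\hat x,x)=\mathsf E_x\|\hat x-\mathsf E_x\hat x\|^2$. An estimator is *UMV* if it minimizes $v(\cdot,x)$ for every $x$ among estimators with its mean function. It is *dominated* if an estimator with the same mean function has strictly smaller variance at every $x$. The latter estimator then also has strictly smaller mean squared error.

Except in Section 3.4, $\sigma^2$ is known, and we rescale so that $\sigma^2=1$. Put $K(x)=\Sigma(x)^{-1}$ and $\langle A,B\rangle=\operatorname{tr}AB$. From now on $\hat x$ is the ML estimator, which minimizes
$$\Big\langle K(x),\tfrac1n\sum_i y_iy_i^T\Big\rangle+\log\det\Sigma(x) \tag{3}$$
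over $\mathcal X_{S,+}$. A minimizer exists because the second term tends to infinity with $x$. Ties are broken lexicographically.

The variance of $\hat x$ is finite. To see this, write $C_k=H_kH_k^T$ with $H_k$ of full column rank $r_k$. Then $\Sigma=HDH^T$ with $H=[I,H_1,\dots,H_N]$ and $D$ diagonal. For a matrix $H$ of full row rank, $DH^T(HDH^T)^{-1}$ is bounded uniformly over positive diagonal $D$ [12]. By continuity, the bound also holds for $D\succeq0$ with $HDH^T\succ0$. Hence $x_k\|H_k^TKy\|\le\chi\|y\|$ for a constant $\chi$. If the largest coefficient $\hat x_k$ exceeds 1, its likelihood equation gives
$$\frac{c}{\hat x_k}\le n\operatorname{tr}(KC_k)=\sum_i\|H_k^TKy_i\|^2\le\frac{\chi^2}{\hat x_k^2}\sum_i\|y_i\|^2$$
with a constant $c>0$. Thus $\hat x$ grows at most quadratically in the data.

### 2.2. Corrections with Zero Mean

**Lemma 2.1.** *Let $h$ be a bounded function of the data with bounded support and $\mathsf E_xh=0$ for all $x$. Suppose that for some $k$ and $c>0$,*
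$$\mathsf E_x[h\hat x_k]\ge c\,(\det K(x))^{n/2}\quad\text{for all }x. \tag{4}$$
*Then $\hat x$ is dominated. Condition (4) holds if $h\hat x_k$ is nonnegative and not almost everywhere zero.*

*Proof.* Since $0\prec K(x)\preceq I$, the density on a bounded set lies between two positive multiples of $(\det K(x))^{n/2}$, uniformly in $x$. This proves the last claim and gives $\mathsf E_xh^2\le c'(\det K(x))^{n/2}$. Replacing $\hat x_k$ by $\hat x_k-\lambda h$ preserves the mean and changes the variance by $-2\lambda\mathsf E_x[h\hat x_k]+\lambda^2\mathsf E_xh^2$. This is negative for $0<\lambda<2c/c'$. ∎

## 3. Classification of Models with an Improvable ML Estimator

In this section we assume:

- **(A1)** The $C_k$ commute, or $n\ge M$.
- **(A2)** Any $\min\{2S,N\}$ of the $C_k$ are linearly independent.

Condition (A2) is the usual uniqueness condition for sparse expansions. It allows overcomplete bases.

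### 3.1. A Local Test for Domination

In the commuting case, let $\mathcal A$ be the space of matrices that are diagonal in a fixed common eigenbasis. Otherwise, let $\mathcal A$ consist of all symmetric matrices. The orthogonal projection $t$ of the sample covariance onto $\mathcal A$ is sufficient. On the positive definite cone of $\mathcal A$, it has density
$$\mu(t)\,(\det K)^{n/2}e^{-\frac n2\langle K,t\rangle},$$
where $\mu$ is smooth and positive.

We first find the shape of $\hat x$ near $t=I$. Let $d(z)$ minimize $\|z-C(x)\|$ over $\mathcal X_{S,+}$, in the Frobenius norm. Nearest points in a closed set are almost everywhere unique, so $d(z)$ is almost everywhere unique by (A2).

For $t=I+\epsilon z$, the criterion (3) minus its value at $\Sigma=I$ is
$$\sum_i(\kappa_i-1-\log\kappa_i)+\epsilon\langle K-I,z\rangle,$$
where the $\kappa_i$ are the eigenvalues of $K$. The sum is at least a constant times $\min\{\|K-I\|^2,\|K-I\|\}$. Hence every minimizer has $K-I=O(\epsilon)$, uniformly for bounded $z$. For $\Sigma=I+\epsilon u$, the expression equals $\epsilon^2(\frac12\|u\|^2-\langle u,z\rangle)+O(\epsilon^3)$. Consequently,
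$$\epsilon^{-1}\hat x(I+\epsilon z)\to d(z) \tag{5}$$
almost everywhere, and boundedly on bounded sets.

For a real polynomial $P$ on $\mathcal A$, define $P(\partial)$ by $P(\partial)e^{\langle K,t\rangle}=P(K)e^{\langle K,t\rangle}$. Let $P^\circ$ be the part of $P$ of highest degree, and put $\mathcal V=\{K(x):x\in\mathcal X_{S,+}\}$. Derivatives are taken in the sense of distributions.

**Lemma 3.1.** *If $P$ vanishes on $\mathcal V$ and $P^\circ(\partial)d\ne0$, then $\hat x$ is dominated.*

*Proof.* Choose $k$ and $\psi\in C_c^\infty(\mathcal A)$ with $\int d_k\,P^\circ(\frac2n\partial)\psi=1$. For small $\epsilon$, define
$$h_\epsilon(t)=\frac{\epsilon^{\deg P-\dim\mathcal A-1}}{\mu(t)}\,P\big(\tfrac2n\partial\big)\Big[\psi\Big(\frac{t-I}{\epsilon}\Big)\Big].$$
Integration by parts shows that $\mathsf E_xh_\epsilon$ is a multiple of $P(K(x))=0$. Substituting $t=I+\epsilon z$ and using (5) gives
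$$\int h_\epsilon\hat x_k\,\mu\,\omega\,dt\to1. \tag{6}$$
This limit is uniform over any family of weights with $\omega(t)\to1$ uniformly as $t\to I$. The weights $e^{-\frac n2\langle K,t-I\rangle}$, $0\preceq K\preceq I$, form such a family. Hence (4) holds for a sufficiently small $\epsilon$. ∎

### 3.2. Projections onto Polyhedral Cones

We must now decide which operators annihilate $d$. Call a locally bounded, possibly vector-valued function $\varphi$ on a Euclidean space *free* if $Q(\partial)\varphi\ne0$ for every nonzero polynomial $Q$. We use three elementary facts.

- If $\varphi$ is positively homogeneous, it suffices to test homogeneous $Q$. For such $Q$, if $Q(\partial)\varphi$ vanishes near the origin, it vanishes everywhere.
- If $\varphi$ depends only on the orthogonal projection onto a subspace $\mathcal E$, then $Q$ acts on it through $Q|_{\mathcal E}$.
- A homogeneous function that is not almost everywhere zero and is supported in a closed convex cone containing no line is free. Indeed, its Laplace transform is analytic and not identically zero on an open set, and $Q(\partial)$ multiplies it by $Q$.

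**Lemma 3.2.** *Let $\varphi$ be positively homogeneous on $\mathbb Rw\oplus\mathcal E'$, with coordinates $z=sw+z'$. Suppose that:*

1. *near $w$, $\varphi$ is a polynomial in $s$ whose leading coefficient is a free homogeneous function $\varphi_+(z')$;*
2. *near $-w$, $\partial_v^2\varphi=0$ for some vector $v$ not parallel to $w$.*

*Then $\varphi$ is free.*

*Proof.* Suppose that a nonzero homogeneous operator annihilates $\varphi$. Write it as $\partial_s^aQ'$ with $Q'$ not divisible by $\partial_s$, and put $R=\partial_v^2Q'$. Setting $\partial_s=0$ in $R$ leaves a nonzero homogeneous operator $R_0$ on $\mathcal E'$.

Since $\partial_s^aR\varphi=0$, the distribution $R\varphi$ is a polynomial in $s$ with coefficients depending on $z'$. It vanishes near $-w$. Its coefficients therefore vanish near $z'=0$, and so it also vanishes near $w$. There, its coefficient at the leading power of $s$ in condition 1 is $R_0\varphi_+$. This contradicts the freeness of $\varphi_+$. ∎

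The *Gram graph* of a family of vectors joins two indices when the corresponding vectors are not orthogonal.

**Lemma 3.3.** *Let $X$ be the cone generated by a basis $b_1,\dots,b_p$ of a Euclidean space.*

*(a) If the Gram graph is connected, the nearest-point map $\Pi_X$ is free.*

*(b) If $p\ge2$, the nearest-point map $\Pi_{\partial X}$ onto the boundary is free.*

*Proof.* Let $b_j^*$ be the dual basis. By the optimality conditions for projection, every $z$ has a unique representation
$$z=\sum_j\alpha_jb_j+\sum_j\alpha_j^*(-b_j^*),\qquad \alpha_j,\alpha_j^*\ge0,\quad\alpha_j\alpha_j^*=0.$$
The coefficients are continuous in $z$, and $\Pi_Xz=\sum_j\alpha_jb_j$. Call the $b_j$ and $-b_j^*$ generators. If a generator $v$ has a positive coefficient at some point, then small translations along $v$ near that point change only this coefficient. Hence $\partial_v^2\Pi_X=0$ near that point.

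(a) We use induction on $p$. For $p=1$, the function $z_+$ is free. For $p\ge2$, choose an index $k$ whose removal leaves the graph connected, and put $w=-b_k^*$.

Near $w$ we have $\alpha_k^*>0$, and hence $\alpha_k=0$. There, $\Pi_X$ is the projection onto the cone of the remaining vectors. It depends only on the component $z'\in w^\perp$, and it is free on $w^\perp$ by induction.

At $-w$, some generator $v\ne w$ has a positive coefficient. The only such generator that could be parallel to $w$ is $b_k$, but that would make $k$ an isolated vertex. Lemma 3.2 applies.

(b) Put $n_j=b_j^*/\|b_j^*\|$ and $\zeta_j(z)=\langle z,n_j\rangle$. Define $w$ by $\zeta_j(w)=1$ for all $j$, and let $\mathcal E'=\{\sum_j\zeta_j=0\}$. Let $\varphi(z)$ be the first coordinate of $z-\Pi_{\partial X}z$ in the basis $(n_j)$.

Inside $X$, we have $z-\Pi_{\partial X}z=\zeta_j(z)n_j$, where $j$ minimizes $\zeta_j(z)$. Thus, near $w$,
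$$\varphi(z)=(s+\zeta_1(z'))\,1_\Gamma(z'),\qquad\Gamma=\{z'\in\mathcal E':\zeta_1(z')\le\zeta_j(z')\ \text{for all }j\}.$$
The cone $\Gamma$ has interior points and contains no line, so $1_\Gamma$ is free.

Near $-w$, which lies outside $X$, we have $\Pi_{\partial X}=\Pi_X$. No generator is parallel to $w$, because the numbers $\zeta_1,\dots,\zeta_p$ are not all equal at any generator. Lemma 3.2 shows that $\varphi$ is free. If $Q(\partial)$ annihilated $\Pi_{\partial X}$, then $\partial_w^2Q(\partial)$ would annihilate $\varphi$. Hence $\Pi_{\partial X}$ is free. ∎

**Proposition 3.4.** *Let $Q$ be a homogeneous polynomial with $Q(\partial)d=0$.*

*(a) If $S<N$, then $Q$ vanishes on a subspace $\mathcal E\subseteq\operatorname{span}\{C_k\}$ of dimension at least $S+1$. This subspace does not depend on $Q$.*

*(b) If $S=N$, then $Q$ vanishes on the span of each connected component of the Gram graph of the $C_k$.*

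*Proof.* For (b), the components generate mutually orthogonal cones. The projection therefore splits, and Lemma 3.3(a) applies to each part.

For (a), suppose first that $N<2S$, so that all $C_k$ are independent. Let $C_k^*$ be the dual basis in their span. Fix a set $J$ of $S+1$ indices, and put $\mathcal E=\operatorname{span}\{C_j:j\in J\}$ and $z_0=-\sum_{l\notin J}C_l^*$.

For $z$ near $z_0$, the projection onto the cone of any $S$ basis matrices is near zero. Its residual has negative inner product with each $C_l$, $l\notin J$, so these matrices receive coefficient zero. Thus, for small $z$, $C(d(z_0+z))$ is the projection of the $\mathcal E$-component of $z$ onto the boundary of the cone generated by $\{C_j\}_{j\in J}$. Lemma 3.3(b) gives $Q|_{\mathcal E}=0$.

Now suppose that $N\ge2S$. Fix a set $L$ of $S-1$ indices and an index $k\notin L$. For $l\notin L$, let $e_l$ be the normalized component of $C_l$ orthogonal to $\{C_j\}_{j\in L}$. By (A2), the $e_l$ are distinct and span a space $\mathcal E$ of dimension at least $S+1$.

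Near $z_0=\sum_{j\in L}C_j$, (A2) forces the support of $d$ to contain $L$. The remaining index maximizes $\langle z,e_l\rangle_+$. Hence, for small $z$, $d_k(z_0+z)$ is a positive multiple of
$$\langle z,e_k\rangle\;1\big\{\langle z,e_k\rangle\ge0\ \text{and}\ \langle z,e_k\rangle\ge\langle z,e_l\rangle\ \text{for all }l\notin L\big\}.$$
This function on $\mathcal E$ is positive near $e_k$ and is supported in a cone containing no line. It is free, so $Q|_{\mathcal E}=0$. ∎

The proof uses only (A2), and not the semidefiniteness of the $C_k$.

### 3.3. The Classification

Put $\mathcal L=\operatorname{span}\{C_k\}$. This space is a *Jordan algebra* if $C^2\in\mathcal L$ for every $C\in\mathcal L$. We distinguish three cases.

**Case 1: $S<N$.** Choose orthonormal $\eta_0,\dots,\eta_S$ in the subspace $\mathcal E$ of Proposition 3.4(a). On each support of size $S$, the $S+1$ rational functions $\langle\eta_i,K(x)\rangle$ of $S$ variables satisfy a nonzero polynomial relation. Let $P_0$ be the product of these relations over all supports. Then
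$$P(K)=P_0(\langle\eta_0,K\rangle,\dots,\langle\eta_S,K\rangle)$$
vanishes on $\mathcal V$, while $P^\circ$ does not vanish on $\mathcal E$. Hence $P^\circ(\partial)d\ne0$, and $\hat x$ is dominated by Lemma 3.1.

**Case 2: $S=N$ and $\hat x$ is not dominated.** Let $\mathcal E$ be the span of one component of the Gram graph, and let $U$ be the sum of the ranges in that component. By Lemma 3.1 and Proposition 3.4(b), $P^\circ$ vanishes on $\mathcal E$ whenever $P$ vanishes on $\mathcal V$.

Orthogonal positive semidefinite matrices have orthogonal ranges. The compression of $K(x)$ to $U$ is therefore $K_U=(I_U+C)^{-1}$ with $C\in\mathcal E$. For any linear functional $\lambda$ that vanishes on $\mathcal E$, the polynomial
$$P(K)=\lambda(\operatorname{adj}K_U)-\lambda(I_U)\det K_U$$
thus vanishes on $\mathcal V$.

If $\lambda(I_U)\ne0$, then $P^\circ$ is a nonzero multiple of $\det K_U$. This is impossible, because $\mathcal E$ contains a matrix that is positive definite on $U$. Hence $\lambda(I_U)=0$ for every such $\lambda$, which means that $I_U\in\mathcal E$.

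Now $P$ is homogeneous, so $P$ itself vanishes on $\mathcal E$. It follows that $\mathcal E$ is closed under inversion on $U$. Expanding $(I_U+sC)^{-1}$ to second order in $s$ gives $C^2\in\mathcal E$. Products between different components vanish, so $\mathcal L$ is a Jordan algebra.

**Case 3: $S=N$ and $\mathcal L$ is a Jordan algebra.** This is the classical case [4]. The space $\mathcal L$ is closed under powers, and $K(x)-I$ is a polynomial in $C(x)$ without constant term. Hence $K(x)\in I+\mathcal L$, and $\mathcal V$ contains an open subset of this affine space. The statistic $(\langle C_k,t\rangle)_k$ is then complete and sufficient. Since $\hat x$ is a function of it, $\hat x$ is UMV by the Lehmann–Scheffé theorem.

The three cases establish the main result.

**Theorem 3.5.** *Assume (A1), (A2) and known noise variance. If $S=N$ and the basis matrices span a Jordan algebra, the ML estimator is UMV. In every other case, there is an estimator $\tilde x$ with*
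$$\mathsf E_x\tilde x=\mathsf E_x\hat x\quad\text{and}\quad v(\tilde x,x)<v(\hat x,x)\qquad\text{for all }x\in\mathcal X_{S,+}.$$

Thus the ML estimator is admissible among estimators with its bias exactly when the minimal sufficient statistic is complete. Cases 1 and 2 used only the limit (5). The same dichotomy therefore holds for the constrained least-squares estimator $d(t-I)$.

### 3.4. Unknown Noise Variance

Now let $\sigma^2>0$ be unknown. We keep (A1) and impose (A2) on the traceless parts $\tilde C_k=C_k-(\operatorname{tr}C_k/M)I$. The likelihood is maximized over $x\in\mathcal X_{S,+}$ and $\sigma^2\ge0$ with $\Sigma\succ0$. A maximizer exists because $t\succ0$ almost surely.

The estimator $\hat x(t)$ is homogeneous of degree one. The moment bound of Section 2.1 applies with $\hat\sigma^2$ counted among the coefficients. The proof of (5) is unchanged, except that the direction $I$ is now unconstrained. Hence $d$ is defined by the $\tilde C_k$.

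Lemma 3.1 remains true for the cone $\mathcal V$ of all precision matrices of this model. To prove this, put
$$h(t)=\int_0^\infty h_\epsilon(t/s)\,ds.$$
This function is homogeneous of degree one and bounded by a multiple of $\operatorname{tr}t$. Its mean is zero because $\mathcal V$ is a cone. For $g=\hat x_k$ or $g=h$, homogeneity and integration in $s$ give
$$\mathsf E_K[hg]=\int_0^\infty s\,\mathsf E_{sK}[h_\epsilon g]\,ds=c\,\frac{(\det K)^{n/2}}{(\operatorname{tr}K)^\alpha}\int h_\epsilon g\,\mu\,\omega_K\,dt.$$
Here $c>0$ is a constant, $\alpha=2+nM/2$, and $\omega_K(t)=(\langle K,t\rangle/\operatorname{tr}K)^{-\alpha}$. As $t\to I$, these weights tend to 1 uniformly over all $K\succ0$. For a small fixed $\epsilon$, (6) shows that the last integral is at least $1/2$ for $g=\hat x_k$. It is bounded in $K$ for $g=h$. So $\hat x_k-\lambda h$ has smaller variance everywhere when $\lambda>0$ is small.

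If $S<N$, choose the $\eta_i$ as in Case 1; they are now traceless. On each support, the ratios $\langle\eta_i,K\rangle/\operatorname{tr}K$ are rational functions of the $S$ variables $x_k/\sigma^2$. Let $P_0$ be a nonzero relation valid on all supports. Multiplying by $(\operatorname{tr}K)^{\deg P_0}$ gives a homogeneous polynomial that vanishes on $\mathcal V$. On $\mathcal E$ it equals $P_0^\circ(\langle\eta_0,K\rangle,\dots,\langle\eta_S,K\rangle)$, which is not identically zero. Hence $\hat x$ is dominated.

If $N=1$, work in an eigenbasis of $C_1$. Suppose that $\tilde C_1$ has three distinct diagonal entries $a_1,a_2,a_3$, and let $K_1,K_2,K_3$ be the corresponding entries of $K$. On $\mathcal V$, $1/K_i$ is an affine function of $a_i$. Thus
$$P(K)=\det\big[(1,\ K_i,\ a_iK_i)\big]_{i=1}^3$$
vanishes on $\mathcal V$. But $P(\tilde C_1)$ is a nonzero Vandermonde determinant, so $\hat x$ is dominated by Proposition 3.4(b). With only two distinct eigenvalues, $\mathcal V$ contains an open subset of $\operatorname{span}\{I,C_1\}$, and the argument of Case 3 applies. We have proved the following.

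**Theorem 3.6.** *Let the noise variance be unknown, and assume (A1) and (A2) for the traceless parts. If $S<N$, the ML estimator of $x$ is dominated. If $N=1$, it is UMV when $C_1$ has two distinct eigenvalues and dominated when $C_1$ has three or more.*

Restricted maximum likelihood (REML) is ML applied to error contrasts. The second statement therefore settles the question for the REML estimator of the random-effect variance in every Gaussian mixed model with two identifiable variance components. This includes the unbalanced one-way model.

## 4. Noncommuting Bases with Few Observations

We return to $\sigma^2=1$ and replace (A1) and (A2) by either of the following conditions.

- **(B1)** $N>2S$, and the ranges $U_k$ of any $2S+1$ basis matrices form a direct sum.
- **(B2)** All $C_k$ are positive definite. For every set $T$ of $S$ indices, there is a vector $\xi$ such that $\xi$ and the $C_j\xi$, $j\in T$, are linearly independent.

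For $N>2S$, condition (B1) holds for generic bases of rank $r\le M/(2S+1)$. Condition (B2) holds for generic positive definite bases when $S<M$. Stacking the observations replaces $C_k$ by $I_n\otimes C_k$ and preserves both conditions, so we take $n=1$. Below, $T$ always denotes a set of $S$ indices.

### 4.1. Low-Rank Bases

Assume (B1), and write $U_T=\sum_{j\in T}U_j$. Let $J_T(y)$ be the minimum of (3) over vectors supported in $T$. Put $H=[H_j]_{j\in T}$, $G=H^TH$ and $D=\operatorname{diag}(x_jI_{r_j})$. If $H\theta$ is the projection of $y$ onto $U_T$, then (3) equals
$$\operatorname{dist}^2(y,U_T)+\theta^T(G^{-1}+D)^{-1}\theta+\log\det(G^{-1}+D)+\log\det G.$$
The matrix $G^{-1}+D$ lies between fixed positive multiples of $I+D$. Minimizing the resulting separable bounds gives, uniformly in $y$,
$$J_T(y)=\operatorname{dist}^2(y,U_T)+\sum_{j\in T}r_j\log(1+\|\theta_j\|^2)+O(1). \tag{7}$$

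Fix a set $L$ of $S-1$ indices, an index $k\notin L$, and $z=\sum_{j\in L}z_j$ with $0\ne z_j\in U_j$. For $l\notin L$, let $Q_l$ project onto the orthogonal complement of $U_L$ in $U_L+U_l$.

Consider $y=\Lambda z+u$, with $u$ in a compact set and $\Lambda$ sufficiently large for that set. If $T\not\supseteq L$, then $J_T(y)\ge c\Lambda^2$. For the other supports, (7) gives
$$J_{L\cup\{l\}}(y)=g(\Lambda,u)-\|Q_lu\|^2+r_l\log(1+\|Q_lu\|^2)+O(1), \tag{8}$$
where $g=2\log\Lambda\sum_{j\in L}r_j+\operatorname{dist}^2(u,U_L)$. The $O(1)$ bound does not depend on the compact set.

A unit vector in the range of $Q_k$ has norm less than one after projection by any other $Q_l$. Let $u_0$ be a large multiple of such a vector. By (8), $\hat x_k>0$ on the unit ball $A$ centered at $\Lambda z+u_0$, for all large $\Lambda$.

For each $T$, (B1) provides a nonzero $v_T\in\sum_lU_l$ orthogonal to $U_T+U_L+U_k$. Scale these vectors so that the sum $v_{\mathcal F}$ over each nonempty subfamily $\mathcal F$ is nonzero. Then $Q_kv_{\mathcal F}=0$, while $Q_lv_{\mathcal F}\ne0$ for some $l$. Multiply all $v_T$ by a large common factor, and then take $\Lambda$ large. By (8), $\hat x_k=0$ on $A+v_{\mathcal F}$ for every nonempty $\mathcal F$.

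With $v_\emptyset=0$, define
$$h(y)=e^{\|y\|^2/2}\sum_{\mathcal F}(-1)^{|\mathcal F|}1_A(y-v_{\mathcal F}).$$
If $x$ is supported in $T$, then $y^T(I-K(x))y$ is invariant under translation by $v_T$. The terms of $\mathsf E_xh$ therefore cancel in pairs. Moreover, $h\hat x_k=e^{\|y\|^2/2}1_A\hat x_k$. Lemma 2.1 applies.

### 4.2. Full-Rank Bases

Assume (B2). For each $T$, put
$$W(\xi)=[C_j\xi]_{j\in T},\qquad p(\xi)=\det(W^TW)\,\xi-W\operatorname{adj}(W^TW)W^T\xi.$$
Then $p(\xi)^TC_j\xi=0$ for $j\in T$. The density $f_x$ of $y$ satisfies $(\nabla+y)f_x=-C(x)\nabla f_x$. Hence the operator $\sum_ip_i(\partial)\circ(\partial_i+y_i)$ annihilates $f_x$ whenever $x$ is supported in $T$. Its principal symbol is $p(\xi)^T\xi$, the Gram determinant of $\xi$ and the $C_j\xi$. By (B2), the union $Z$ of the real zero sets of these symbols is a cone of measure zero.

We use the following standard fact. For a left ideal of differential operators with polynomial coefficients, let its characteristic set be the common zero set of the principal symbols of its elements. The characteristic set of a finite intersection of ideals is the union of their characteristic sets. This follows from additivity of characteristic varieties in exact sequences [13, Section 2.2].

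Consequently, for any real $y_0$ and $\eta\notin Z$, some operator $\mathcal D$ annihilates every $f_x$ and has principal symbol $\varsigma(y_0,\eta)\ne0$. Taking real or imaginary parts, we may assume that $\mathcal D$ is real. Let $q$ be its order.

Define
$$\Phi(y)=\sup_{x\in\mathcal X_{S,+}\setminus\{0\}}\frac{y^T(I-K(x))y}{\log\det\Sigma(x)}.$$
Then $\hat x=0$ where $\Phi<1$, and $\hat x\ne0$ where $\Phi>1$. The quadratic forms in the supremum are bounded by $\|y\|^2$, tend to zero as $x\to\infty$, and are uniformly positive definite for bounded $x$. The supremum can thus be restricted to bounded $x$, and $\Phi$ is strongly convex.

Its gradient exists almost everywhere and has a Lipschitz inverse. Hence $\nabla\Phi\notin Z$ almost everywhere. By homogeneity, we can choose $y_0$ with $\Phi(y_0)=1$ and $\eta=\nabla\Phi(y_0)\notin Z$. Take $\mathcal D$ for this pair.

The remaining step is a positivity version of the cap construction in Holmgren's uniqueness theorem. Write $z=y-y_0$ and $F=\{\Phi\ge1\}$. After changing the sign of $\mathcal D$ if necessary, choose $\epsilon>0$ such that $\varsigma(y,\xi)>0$ for $\|z\|\le\epsilon$ and $\|\xi-\eta\|\le4\epsilon$. Choose $\rho\le\epsilon$ such that $\eta^Tz\ge-\epsilon\|z\|$ on $F\cap\{\|z\|\le\rho\}$. Put
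$$\phi_0=-\eta^Tz-2\epsilon\|z\|^2/\rho,\qquad\phi=\phi_0-\max_{F\cap\{\|z\|\le\rho\}}\phi_0+s.$$
The maximum is nonnegative. On $F\cap\{3\rho/4\le\|z\|\le\rho\}$, we have $\phi_0\le-3\epsilon\rho/8$, so $\phi<0$ there for small $s>0$.

Let $\chi$ be a smooth cutoff supported in $\{\|z\|<\rho\}$ and equal to 1 for $\|z\|\le3\rho/4$. With $\mathcal D^*$ the formal adjoint, set $h=\mathcal D^*(\chi\phi_+^{q+1})$. Integration by parts gives $\mathsf E_xh=0$. On $F$, the function $h$ vanishes unless $\|z\|<3\rho/4$ and $0<\phi\le s$, in which case
$$h=(q+1)!\,\phi\,[\varsigma(y,-\nabla\phi)+O(s)]>0$$
for small $s$. This set has positive measure, because it is nonempty and relatively open in $F$, and $F$ is the closure of $\{\Phi>1\}$. Thus $h\hat x_k\ge0$ for all $k$, and for some $k$ it is not almost everywhere zero. Lemma 2.1 applies again, and we obtain the following result.

**Theorem 4.1.** *For known noise variance and every $n\ge1$, the ML estimator is dominated under (B1) and under (B2). The latter case includes $S=N$.*

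## 5. Special Case: Orthogonal Projection Bases

The corrections above may yield very small gains. We now show that a substantial gain is possible in the diagonalizable model of [1].

Let $n=1$ and $\sigma^2=1$, and let the $C_k$ be projections of rank $r$ onto orthogonal subspaces. We fix $r$ and $S$ and let $N\to\infty$. The statistics $\beta_k=y^TC_ky/r$ are sufficient and independent, with $\beta_k\sim(1+x_k)\chi_r^2/r$. Coordinatewise minimization of (3) gives $\hat x_k=(\beta_k-1)_+Z_k$, where $Z_k$ indicates that $\beta_k$ is among the $S$ largest.

**The estimator.** Choose $\tau$ with $\mathsf P_0(\beta_1>\tau)=1/(N\sqrt{\log N})$, and put $E=\{\max_k\beta_k\le\tau\}$. Let $\nu$ be the law of $\beta$ under $x=0$, conditioned on $E$. It is a product measure. Let $\mathsf H$ be the orthogonal projection in $L^2(\nu)$ onto sums of functions of at most $S$ coordinates. It retains the terms of order at most $S$ in the Hoeffding decomposition [14]. Define
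$$\tilde x=\mathsf H\hat x\ \text{ on }E,\qquad\tilde x=\hat x\ \text{ off }E. \tag{9}$$
The density of $\mathsf P_x(\cdot\mid E)$ with respect to $\nu$ depends on at most $S$ coordinates. Hence $\tilde x$ and $\hat x$ have the same mean for every $x$.

**Second moments under $\nu$.** Put $\ell=(2/r)\log N$. The tail estimate $\mathsf P_0(\beta_1>a)\asymp a^{r/2-1}e^{-ra/2}$ shows that $\tau\sim\ell$, and that each of the $S$ largest $\beta_k$, divided by $\ell$, tends to 1 in $L^2$. Since $\mathsf P_0(E)\to1$, we obtain $\|\hat x-\ell Z\|_\nu=o(\ell)$. In particular, $\|\hat x\|_\nu^2\sim S\ell^2$.

To compute $\|\mathsf HZ\|_\nu$, transform the coordinates into independent uniform variables, reversing their order. Given that the first equals $p$, we have $Z_1=g(B)$, where $g(j)=1\{j<S\}$ and $B\sim\operatorname{Bin}(N-1,p)$. The part of order $j$ in the other coordinates has squared norm
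$$\binom{N-1}{j}\big(p(1-p)\big)^j\big(\mathsf E\,\Delta^jg(\operatorname{Bin}(N-1-j,p))\big)^2,$$
where $\Delta$ is the forward difference. For $p=u/N$, this tends to $u^jF^{(j)}(u)^2/j!$, where
$$F(u)=e^{-u}\sum_{i<S}\frac{u^i}{i!}.$$
The sum over $j$ is bounded by $\mathsf P(B<S)\le2^Se^{-u/4}$.

The terms with $j<S$ account for all of $\mathsf HZ_1$, except for terms of order $S$ that omit the first coordinate. Those have squared norm at most $\|\mathsf E_\nu[Z_1\mid\beta_2,\dots,\beta_N]\|_\nu^2=O(N^{-2})$. Dominated convergence and summation over the $N$ components give
$$\|\mathsf H\hat x\|_\nu^2\sim\gamma_SS\ell^2,\qquad\gamma_S=\frac1S\sum_{j=0}^{S-1}\int_0^\infty\frac{u^j}{j!}F^{(j)}(u)^2\,du. \tag{10}$$
By Bessel's inequality, the integrands summed over $0\le j\le S$ are at most $F$. Since $\int F=S$ and the term $j=S$ has a positive integral, $\gamma_S<1$.

**Uniformity in $x$.** Conditioned on $E$, an active coordinate has density proportional to $e^{\theta\beta}$ with respect to its marginal under $\nu$, where $0\le\theta<r/2$. This density is at most
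$$\bar\rho=\big(\mathsf E_\nu e^{-r(\tau-\beta_1)/2}\big)^{-1}=O(e^{r\tau/2}\tau^{-r/2})=O(N/\sqrt{\log N}).$$
Let $T$ be a set of $S$ indices containing the support of $x$. For $J\subseteq T$, let $\delta^J$ collect the Hoeffding terms of $\mathsf H\hat x$ whose index sets meet $T$ exactly in $J$.

By permutation symmetry, the squared norm of a vector-valued Hoeffding term depends only on its order. The fraction of index sets of a given size at most $S$ that contain $J$ is at most $(S/N)^{|J|}$. Therefore
$$\mathsf E_x[\|\delta^J\|^2\mid E]\le\bar\rho^{|J|}\|\delta^J\|_\nu^2\le(S\bar\rho/N)^{|J|}\,\|\mathsf H\hat x\|_\nu^2.$$
The triangle inequality yields
$$\mathsf E_x[\|\mathsf H\hat x\|^2\mid E]\le\big(1+\sqrt{S\bar\rho/N}\big)^{2S}\|\mathsf H\hat x\|_\nu^2.$$
On the other hand, $\|\hat x\|^2$ and the tilting densities are nondecreasing in each coordinate. Hence $\mathsf E_x[\|\hat x\|^2\mid E]\ge\|\hat x\|_\nu^2$. Together with (10), this gives, uniformly over all $x$,
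$$v(\hat x,x)-v(\tilde x,x)\ge\mathsf P_x(E)\,(1-\gamma_S-o(1))\,S\ell^2.$$
If $\|x\|_\infty=o(\log N)$, then $\mathsf P_x(E)\to1$. Bounding active and inactive coordinates separately also gives $v(\hat x,x)\le\mathsf E_x\|\hat x\|^2\le(1+o(1))S\ell^2$.

**Optimality.** Let $\delta$ have the mean function of $\hat x$ and finite variance at $0$. By sufficiency, we may take it to be a function of $\beta$. Uniqueness of Laplace transforms gives $\mathsf E_0[\delta-\hat x\mid\beta_T]=0$ for every $T$ of size $S$. Thus $\delta$ and $\hat x$ have the same Hoeffding terms of order at most $S$ under $\mathsf P_0$. The calculation (10) applies to this product measure as well, so $\mathsf E_0\|\delta\|^2\ge(\gamma_S-o(1))S\ell^2$. By symmetry, $\|\mathsf E_0\hat x\|^2=O(\ell^2/N)$. This completes the proof of the following theorem.

**Theorem 5.1.** *For fixed $r$ and $S$ and all large $N$, the estimator (9) has the mean function of the ML estimator and a strictly smaller variance at every $x$. For any sequence $\xi_N=o(\log N)$,*
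$$\sup_{\|x\|_\infty\le\xi_N}\frac{v(\tilde x,x)}{v(\hat x,x)}\to\gamma_S<1.$$
*No estimator with this mean function attains a smaller limit, even at $x=0$ alone. In particular, $\gamma_1=1/2$ and $\gamma_2=13/16$.*

The hard-thresholding estimator of [1] behaves differently. For $r=1$, its $k$th component depends only on $\beta_k$, so it equals its own Hoeffding projection. By the optimality argument above, it is the unique minimizer of the variance at $x=0$ for its mean function. It therefore cannot be dominated.

## 6. Conclusion

For known noise variance and either commuting bases or $n\ge M$, we showed that the ML estimator is uniformly best for its own bias in the complete case and uniformly beaten in all other cases. This answers the question on ML estimation raised in [1], with an improvement valid at all parameters simultaneously. For orthogonal bases with one active coefficient, the removable part is asymptotically half of the low-SNR variance. The improved estimators need not be sparse or nonnegative.

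Two cases remain unclassified. For noncommuting bases with $n<M$, Theorem 4.1 gives only sufficient conditions. For unknown noise variance, we have not treated $S=N\ge2$.
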